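# Significance Testing over All Orderings of a Group of Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The ANOVA-type test of Zambom and Akritas for an $s$-dimensional covariate $Z$ sorts the null residuals along one projection of $Z$ and compares them within windows of fixed size. With any fixed projection, it detects effects only down to order $n^{-1/4}$. We average the statistic over all projections, keep the window size fixed, and determine the limit law and the detection rate for every density of $Z$. The averaged test has power against $n^{-1/2}$ alternatives if and only if two random projections of $Z$ have finite expected mean square contingency. The null limit is a weighted sum of chi-squares in that case and normal otherwise, and one bootstrap is valid in both cases. For normal covariates the null variance has order $n$, $(\log n)^{3/2}$, $\log\log n$ and $1$ when $s=1$, $2$, $3$ and $s\ge4$, with explicit constants. Thus adding irrelevant variables to a group can improve the rate. For densities bounded above and below, the parametric rate begins at $s=3$ on a smooth convex body and is never attained on a polytope.

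**Keywords:** Nonparametric regression; Lack-of-fit tests; Projection averaging; Mean square contingency; Local power.

## 1 Introduction

Deciding whether a group of predictors belongs in a regression is a basic step in model building. Tests based on neighboring residuals suit this task because they need no model for the effect of the group. Wang, Akritas and Van Keilegom (2008) and Zambom and Akritas (2012a) sort the residuals by a scalar covariate and use overlapping windows as the cells of a one-way layout. A group has no natural order, so Zambom and Akritas (2012b) sort along a supervised principal component. Their model checking simulations use independent standard normal covariates, for which the first sample principal axis of any fixed set of coordinates is uniformly distributed. This suggests viewing the statistic as one draw from a population of orderings, and asking what the whole population would give.

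Fixed windows are known to cost power. The rank correlation of Chatterjee (2021), which compares adjacent observations, has detection boundary $n^{-1/4}$ (Auddy, Deb and Nandy, 2024). The established remedy is more smoothing. Lin and Han (2023) approach $n^{-1/2}$ by letting the number of neighbors grow almost as fast as $n$, and Azadkia and Dette (2026) improve on $n^{-1/4}$ with a kernel estimator. The rate $n^{-1/2}$ itself is attained by global statistics built from cumulative sums of residuals; see, for example, Delgado and González Manteiga (2001) and Escanciano (2006).

The idea of averaging a local statistic over directions is due to Lavergne and Patilea (2012), whose work is the closest to ours. They check a parametric model with a kernel statistic of bandwidth $b$ and obtain the one-regressor rate $n^{-1/2}b^{-1/4}$ in every dimension. Li and Zhu (2017) rescale the directions so that the bandwidth cancels, which gives a global statistic with a fixed smooth kernel. A fixed window corresponds to $b\asymp1/n$, where the one-regressor rate is again $n^{-1/4}$.

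We show that for $s\ge2$ the averaged ANOVA-type statistic always does better than this, and we find exactly when it reaches $n^{-1/2}$. Different orderings have few neighboring pairs in common, so averaging cancels noise while preserving the signal. The amount of cancellation is decided by nearly parallel directions, and it depends on the tails or corners of the design as well as on $s$. Both kinds of limit law that arise are classical for quadratic forms (Serfling, 1980; de Jong, 1987). The criterion that separates them here, and the resulting rates, appear to be new.

Section 2 defines the test and states its limit theory. Section 3 gives a consequence for group variable selection. The theorems are proved in the Appendix.

## 2 Nonparametric Model Checking

### 2.1 The Hypothesis and the Test Statistic

Let $(Y_i,U_i)$, $i=1,\ldots,n$, be independent copies of $(Y,U)$, where $U=(X,Z)\in\mathbb R^r\times\mathbb R^s$ and

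$$Y=m_1(X)+\delta_n g(U)+\sigma(U)\epsilon,\qquad E(g\mid X)=0,\qquad 0\le\delta_n\le1. \tag{1}$$

The null hypothesis is $\delta_n=0$. Let $L$ be the smoother matrix of local polynomial regression on $X$, with order $q$, kernel $K$ and bandwidth $h$. Put $R=I-L$, so that the residual vector is $\hat\xi=R(Y_1,\ldots,Y_n)^T$.

Fix a window size $p\ge2$. For a unit vector $c$, sort the observations by $c^TZ_i$ and form the $n_p=n-p+1$ windows of $p$ consecutive observations. Let $MST(c)$ and $MSE(c)$ be the treatment and error mean squares of the residuals, with the windows as cells. With $\mu$ the uniform distribution on the unit sphere, define symmetric matrices $M$ and $B$ by

$$\hat\xi^TM\hat\xi=\frac{n_p}{p}\int\{MST(c)-MSE(c)\}\,d\mu(c),\qquad B=R^TMR.$$

The test statistic is this average less an estimate of its null mean:

$$T_n=\hat\xi^TM\hat\xi-\sum_iB_{ii}\hat\xi_i^2. \tag{2}$$

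We calibrate it by a wild bootstrap (cf. Härdle and Mammen, 1993). The test rejects when $T_n$ exceeds the $1-\alpha$ quantile, given the data, of

$$T_n^*=\sum_{i\ne j}B_{ij}\hat\xi_i\hat\xi_j\omega_i\omega_j,\qquad \omega_i\ \text{iid }N(0,1).$$

Let $A(c)$ be the matrix with zero diagonal and off-diagonal entries

$$a_{ij}(c)=\frac{\text{number of windows containing both $i$ and $j$}}{p(p-1)}.$$

The scale of $T_n$ is governed by

$$A=(a_{ij})=\int A(c)\,d\mu(c),\qquad v_n=E\sum_{i,j}a_{ij}^2 .$$

### 2.2 Asymptotic null distribution and local power

We use the following conditions.

**(C1)** $Z$ has a Lebesgue density.

**(C2)** $\epsilon$ is independent of $U$, with $E\epsilon=0$, $E\epsilon^2=1$ and $E\epsilon^4<\infty$. The function $\sigma$ is bounded away from zero and infinity, and $Eg^4<\infty$.

**(C3)** $X$ is supported on a convex body, on which its density is continuous and positive. The conditional density of $X$ given $Z=z$ is bounded uniformly in $z$. The function $m_1$ may depend on $n$, and its derivatives of order $q+1$ are uniformly bounded.

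**(C4)** $K$ is continuous, nonnegative and supported in the unit ball, with $K(0)>0$. Also $nh^r/\log n\to\infty$ and $nh^{2(q+1)}\to0$.

If $r=0$, the smoother is the sample mean and (C3) and (C4) are dropped.

Let $\gamma_{cc'}$ be the copula density of $(c^TZ,c'^TZ)$, and let $\|\gamma_{cc'}\|$ be its norm in $L^2([0,1]^2)$, taken to be infinite if there is no density. Then $\|\gamma_{cc'}\|^2-1$ is Pearson's mean square contingency of the two projections. Define

$$\Lambda=\iint\|\gamma_{cc'}\|^2\,d\mu(c)\,d\mu(c')\in[1,\infty].$$

On square integrable functions of $U$, define $P_cf=E(f\mid c^TZ)$, $\Pi f=E(f\mid X)$ and

$$\mathcal K=\int P_c\,d\mu(c),\qquad \mathcal S=\sigma(1-\Pi)\mathcal K(1-\Pi)\sigma,\qquad \Delta=\langle g,\mathcal Kg\rangle .$$

If $\Delta=0$, then $P_cg=0$ for almost every $c$, so $E(ge^{it^TZ})=0$ for all $t$. It follows that $\Delta>0$ if and only if $E(g\mid Z)\ne0$.

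**Theorem 2.1.** *Assume (C1)–(C4).*

*(a) If $\Lambda<\infty$, then $v_n\to\Lambda$ and $\mathcal S$ is a nonzero Hilbert–Schmidt operator. Let $\kappa_k$ be its positive eigenvalues, with orthonormal eigenfunctions $e_k$. If $n^{1/2}\delta_n\to\delta<\infty$, then*

$$T_n\stackrel d\to\sum_k\kappa_k\{(\zeta_k+\nu_k)^2-1\},\qquad \nu_k=\delta\langle g/\sigma,e_k\rangle,$$

*where the $\zeta_k$ are iid $N(0,1)$. The limit does not depend on $p$.*

*(b) If $\Lambda=\infty$, then $v_n\to\infty$ and $\sum a_{ij}^2/v_n\stackrel p\to1$. If $n\delta_n^2=O(v_n^{1/2})$, then*

$$\frac{T_n-n\delta_n^2\Delta}{\tau_n}\stackrel d\to N(0,1),\qquad \tau_n^2=2\sum_{i,j}a_{ij}^2\sigma^2(U_i)\sigma^2(U_j).$$

**Theorem 2.2.** *Assume (C1)–(C4) and put $t_n=n\delta_n^2/v_n^{1/2}$. If $t_n\to0$, and in particular under the null hypothesis, the rejection probability tends to $\alpha$. If $\Delta>0$, its lower limit exceeds $\alpha$ when $t_n\to t\in(0,\infty)$, and it tends to one when $t_n\to\infty$.*

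*Hence the detection rate is exactly $n^{-1/2}v_n^{1/4}$, and it is $n^{-1/2}$ if and only if $\Lambda<\infty$.*

The restriction to effects with $E(g\mid Z)\neq0$ comes from forming the cells with $Z$ alone. Condition (C4) asks for more undersmoothing than is assumed by Zambom and Akritas (2012b), because the bias must now be negligible on a finer scale.

### 2.3 The role of the group size and the design

**Theorem 2.3.** *Assume (C1).*

*(a) If $s=1$, then $v_n\sim n(2p-1)/\{3p(p-1)\}$. If $s\ge2$, then $v_n=o(n)$. If $s\le2$, then $\Lambda=\infty$.*

*(b) If $Z\sim N(0,I_s)$, then for every $p$,*

$$v_n\sim\begin{cases}\dfrac23\Big(\dfrac{2\log n}{\pi}\Big)^{3/2},&s=2,\\[2mm] \dfrac12\log\log n,&s=3,\\[2mm] \dfrac{s-2}{s-3},&s\ge4.\end{cases}$$

*(c) Let $s\ge3$, and let $Z$ be supported on a convex body $D$, with density bounded away from zero and infinity there. Then $v_n=O(\log n)$. If $D$ has a $C^2$ boundary, then $\Lambda<\infty$. If $D$ is a polytope, then $v_n\asymp\log n$.*

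The statistic for one fixed direction is the case $s=1$, applied to $c^TZ$. By part (a), averaging therefore improves on the rate of every fixed direction, including the true direction of a single-index alternative. For standard normal covariates the results are as follows.

| Group size | Null limit | Detection rate |
|---|---|---|
| $1$ | normal | $n^{-1/4}$ |
| $2$ | normal | $n^{-1/2}(\log n)^{3/8}$ |
| $3$ | normal | $n^{-1/2}(\log\log n)^{1/4}$ |
| $\ge4$ | weighted chi-square | $n^{-1/2}$ |

In particular, appending three independent normal noise variables to one normal covariate changes the rate from $n^{-1/4}$ to $n^{-1/2}$. These statements are asymptotic, and we have not studied finite sample performance.

**Remark 1.** The integral over directions may be replaced by an average over $m$ independent draws from $\mu$. This changes $A$ by a matrix whose expected squared Frobenius norm is at most $n/m$, and Lemma A.1 remains true when $m\to\infty$. The proofs of Theorems 2.1 and 2.2 therefore apply whenever $mv_n/n\to\infty$.

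**Remark 2.** Let $Z\sim N(0,I_s)$, $s\ge4$, be independent of $X$, and let $\sigma=1$. On the Hermite polynomials of degree $k$, $P_c$ has rank one. The eigenvalues of $\mathcal S$ are thus those of the kernels $(c^Tc')^k$, $k\ge1$, on the sphere. By the Funk–Hecke formula these are

$$\frac{k!\,\Gamma(s/2)}{2^k\{(k-l)/2\}!\,\Gamma\{(k+l+s)/2\}},\qquad l=k,k-2,\ldots\ge0,$$

each repeated as often as there are independent spherical harmonics of degree $l$. This spectrum is known from tomography and projection pursuit (Davison and Grünbaum, 1981; Donoho and Johnstone, 1989).

## 3 Nonparametric Group Variable Selection

Now let the covariates form a fixed number $d$ of groups $X_{(1)},\ldots,X_{(d)}$, and write $X_{(-\ell)}$ for all groups but the $\ell$th. Suppose that their joint density is supported on a product of convex bodies $D_1\times\cdots\times D_d$ and is continuous and positive there. Let the regression function be $\delta_nm_0$, where $m_0$ is bounded and each $E(m_0\mid X_{(-\ell)})$ has bounded derivatives of order $q+1$. Put $g_\ell=m_0-E(m_0\mid X_{(-\ell)})$. Group $\ell$ is irrelevant when $g_\ell=0$.

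Compute a bootstrap $p$-value for each group, with $X_{(\ell)}$ as $Z$ and $X_{(-\ell)}$ as $X$, and apply the procedure of Benjamini and Yekutieli (2001) at level $\alpha$.

**Corollary 3.1.** *If (C2) and (C4) hold for each test, the false discovery rate has upper limit at most $\alpha$. A group of three or more variables with $E(g_\ell\mid X_{(\ell)})\ne0$ is selected with probability tending to one if $n\delta_n^2/(\log n)^{1/2}\to\infty$. If $D_\ell$ has a $C^2$ boundary, it is enough that $n\delta_n^2\to\infty$.*

Indeed, the Benjamini–Yekutieli bound holds under any dependence and uses the distribution function of each null $p$-value at only $d$ fixed points. By Theorem 2.2 these values converge to the uniform ones. By Theorems 2.2 and 2.3(c), the $p$-value of a group as described tends to zero in probability.

## A Appendix

Throughout, $C$ denotes a positive constant that does not depend on $n$ or on the directions. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $B^\circ$ is $B$ with its diagonal set to zero. In matrix expressions, a function stands for the vector of its values at $U_1,\ldots,U_n$. We write $\mathcal F$ for the $\sigma$-field of the covariates, $\xi_i=\sigma(U_i)\epsilon_i$ and $V_n=\|A\|_F^2$. We work on the event of Lemma A.2, on which $\|L\|\le C$.

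### Proof of Theorem 2.1

*Step 1: the matrix $B$.* Lemma A.2 gives $\|R^T\mathbf 1\|^2=o_p(n)$. By Lemma A.1, the matrix $B-R^TAR$ therefore has Frobenius norm $o_p(1)$, and the absolute values of its diagonal entries sum to $O_p(1)$.

Put $\Omega_{jk}=(nh^r)^{-1}1(|X_j-X_k|\le2h)$. Both $|L_{jk}|$ and $\sum_i|L_{ji}L_{ki}|$ are at most $C\Omega_{jk}$. By (C3), $E(\Omega_{jk}\mid Z_1,\ldots,Z_n)\le C/n$ for $j\ne k$. The matrices $A$ and $A^2$ depend only on the $Z_i$, and each has nonnegative entries with sum at most $n$. Hence

$$\sum_i|(R^TAR)_{ii}|\le C\sum_{j\ne k}a_{jk}\Omega_{jk}=O_p(1),$$

$$\|AL\|_F^2\le C\sum_{j\ne k}(A^2)_{jk}\Omega_{jk}+\frac{CV_n}{nh^r}=O_p(1)+o_p(v_n).$$

It follows that

$$\sum_i|B_{ii}|=O_p(1),\qquad \|B-A\|_F=O_p(1)+o_p(v_n^{1/2}). \tag{3}$$

*Step 2: an expansion valid for all $\delta_n\le1$.* Write $\hat\xi=R\xi+\beta$, where $\beta=Rm_1+\delta_nRg$. By Lemma A.2 and (C4), $\|Rm_1\|=o_p(1)$ and $\|\beta-\delta_ng\|=o_p(1+n^{1/2}\delta_n)$. Since $\max_i|g(U_i)|=o_p(n^{1/4})$, we also have

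$$\theta_n^4:=\max_iE\{(\hat\xi_i-\xi_i)^4\mid\mathcal F\}\le C(nh^r)^{-2}+C\max_i\beta_i^4=o_p(1+n\delta_n^4). \tag{4}$$

By (2),

$$T_n=\xi^TB^\circ\xi+2\xi^TR^TM\beta+\beta^TM\beta-\sum_iB_{ii}(\hat\xi_i^2-\xi_i^2).$$

The last sum is $O_p(\theta_n+\theta_n^2)$ by (3). Lemma A.1 and $Eg=0$ give $g^TMg/n\stackrel p\to\Delta$. Therefore

$$T_n=\xi^TB^\circ\xi+2\xi^TR^TM\beta+n\delta_n^2\Delta+o_p(1+n\delta_n^2). \tag{5}$$

Conditioning on $\mathcal F$ shows that the first term is $O_p(v_n^{1/2})$ and the second is $O_p(1+n^{1/2}\delta_n)$.

*Step 3: the case $\Lambda=\infty$.* Lemma A.3(i) and Fatou's lemma give $v_n\to\infty$, and Lemma A.4 then gives $V_n/v_n\stackrel p\to1$. In particular, $\tau_n^2/v_n$ lies between two positive constants with probability tending to one. By (3) and (5),

$$T_n-n\delta_n^2\Delta=\xi^TA\xi+o_p(v_n^{1/2}).$$

We use Proposition 3.2 of de Jong (1987). It concerns $W=\sum_{i<j}W_{ij}$, where $W_{ij}$ is a function of the $i$th and $j$th of $n$ independent variables and has conditional mean zero given either one. It states that $W/(\operatorname{Var}W)^{1/2}$ is asymptotically standard normal if the sums, over distinct indices, of $EW_{ij}^4$, $EW_{ij}^2W_{ik}^2$ and $EW_{ij}W_{jk}W_{kl}W_{li}$ are all $o\{(\operatorname{Var}W)^2\}$.

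Take $W_{ij}=2a_{ij}\xi_i\xi_j$, conditionally on $\mathcal F$. The variance is $\tau_n^2$. As $A$ has nonnegative entries and $\|A\|\le1$, each of the three sums is at most $C\operatorname{tr}A^4\le CV_n=o_p(\tau_n^4)$. Applying the proposition along almost surely convergent subsequences proves (b).

*Step 4: the case $\Lambda<\infty$.* After the probability integral transforms, $P_{c'}$ acts on functions of $c^TZ$ as the integral operator with kernel $\gamma_{cc'}$. Thus $\|P_{c'}P_c\|_{HS}=\|\gamma_{cc'}\|$ (cf. Rényi, 1959). Expanding in an orthonormal basis and using Tonelli's theorem twice,

$$\|\mathcal K\|_{HS}^2=\int\|P_c\mathcal K^{1/2}\|_{HS}^2\,d\mu(c)=\iint\|P_{c'}P_c\|_{HS}^2\,d\mu(c')\,d\mu(c)=\Lambda.$$

So $\mathcal K$ and $\mathcal S$ are Hilbert–Schmidt. To see that $\mathcal S\ne0$, let $f$ be the indicator of an event of small positive probability determined by $Z$. By (C3), $\Pi f\le CEf<1$, so $g_0=f-\Pi f\ne0$. Then $\langle g_0,f\rangle>0$, whence $E(g_0\mid Z)\ne0$ and $\langle g_0/\sigma,\mathcal S(g_0/\sigma)\rangle=\langle g_0,\mathcal Kg_0\rangle>0$.

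Let $\lambda_k$ and $\phi_k$ be the eigenvalues and orthonormal eigenfunctions of $\mathcal K$, and put $A_m=n^{-1}\sum_{k\le m}\lambda_k\phi_k\phi_k^T$. By Lemma A.1 and the law of large numbers,

$$\|A-A_m\|_F^2=V_n-\sum_{k\le m}\lambda_k^2+o_p(1). \tag{6}$$

As $m$ is arbitrary, $E(\Lambda-V_n)_+\to0$. On the other hand, Lemma A.3(i), (ii) and the reverse Fatou lemma give $\limsup EV_n\le\Lambda$. Hence $V_n\to\Lambda$ in $L^1$. In particular $v_n\to\Lambda$, and (6) converges in probability to $\sum_{k>m}\lambda_k^2$.

Put $\tilde\phi_k=(1-\Pi)\phi_k$. By Lemma A.2, $R^TA_mR$ is within $o_p(1)$, in Frobenius norm, of $n^{-1}\sum_{k\le m}\lambda_k\tilde\phi_k\tilde\phi_k^T$. The diagonal of this matrix has Frobenius norm $o_p(1)$, since $\max_i\tilde\phi_k^2(U_i)=o_p(n)$.

For a Hilbert–Schmidt operator with kernel $F$, let $[F]$ be the matrix with zero diagonal and off-diagonal entries $F(U_i,U_j)/n$. Then $E\|[F]\|_F^2\le\|F\|_{HS}^2$. Letting $n\to\infty$ and then $m\to\infty$, we obtain

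$$\|\Sigma B\Sigma-[\mathcal S]\|_F\stackrel p\to0,\qquad \Sigma=\operatorname{diag}\{\sigma(U_i)\}. \tag{7}$$

The same holds with $B^\circ$ in place of $B$. Now (5) becomes

$$T_n=\epsilon^T[\mathcal S]\epsilon+2\delta_n\epsilon^T[\mathcal S](g/\sigma)+\delta^2\Delta+o_p(1).$$

Let $\mathcal S_m$ consist of the first $m$ spectral terms of $\mathcal S$. Replacing $\mathcal S$ by $\mathcal S_m$ causes an error with conditional second moment at most $C(1+\delta_n^2g^Tg)\|[\mathcal S-\mathcal S_m]\|_F^2$. This tends to zero in probability as $m\to\infty$, uniformly in $n$.

The variables $n^{-1/2}\sum_ie_k(U_i)\epsilon_i$, $k\le m$, converge jointly to $\zeta_1,\ldots,\zeta_m$. So the two truncated terms converge to $\sum_{k\le m}\kappa_k(\zeta_k^2-1+2\nu_k\zeta_k)$. Finally, $\sum_k\kappa_k\nu_k^2=\delta^2\Delta$ because $\Pi g=0$. This proves (a). ∎

### Proof of Theorem 2.2

We have $E\{(\hat\xi_i\hat\xi_j-\xi_i\xi_j)^2\mid\mathcal F\}\le C(\theta_n^2+\theta_n^4)$. By (3), (4) and $v_n\le n$,

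$$T_n^*=\sum_{i\ne j}B_{ij}\xi_i\xi_j\omega_i\omega_j+o_p(v_n^{1/2}+n\delta_n^2), \tag{8}$$

and the sum is $O_p(v_n^{1/2})$. If $t_n\to\infty$, the critical value is therefore $o_p(n\delta_n^2)$, while $T_n/(n\delta_n^2)\stackrel p\to\Delta$ by (5). This settles that case. From now on let $t_n\to t<\infty$.

Suppose $\Lambda<\infty$. Given the data, the variables $n^{-1/2}\sum_ie_k(U_i)\epsilon_i\omega_i$, $k\le m$, are normal with covariance matrix tending to the identity. By (7), (8) and the truncation in Step 4, the conditional law of $T_n^*$ converges in probability to the law of $\sum\kappa_k(\zeta_k^2-1)$. Since $\kappa_1>0$, this law is continuous and its support is an interval. So the critical value converges to its $1-\alpha$ quantile. The claims follow from Theorem 2.1(a), because $(\zeta_k+\nu_k)^2$ is strictly stochastically larger than $\zeta_k^2$ when $\nu_k\ne0$, and some $\nu_k$ is nonzero when $t\Delta>0$.

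Suppose $\Lambda=\infty$. By (3) and (8), $T_n^*=\omega^T\Xi\omega+o_p(\tau_n)$, where $\Xi=(a_{ij}\xi_i\xi_j)$. Given $\mathcal F$, the mean of $2\|\Xi\|_F^2$ is $\tau_n^2$. Its variance and the mean of $\operatorname{tr}\Xi^4$ are both at most $C\operatorname{tr}A^4\le CV_n$. Fourth moments suffice here because $A$ has zero diagonal. Thus $2\|\Xi\|_F^2/\tau_n^2\stackrel p\to1$ and $\|\Xi\|/\tau_n\stackrel p\to0$. Diagonalizing $\Xi$ and applying Lyapunov's theorem shows that the critical value is $\tau_n\{\Phi^{-1}(1-\alpha)+o_p(1)\}$. Theorem 2.1(b) completes the proof. ∎

### Proof of Theorem 2.3

We use the notation of Lemma A.3 and its proof. Since $A(c)=A(-c)$, we may assume $\rho=c^Tc'\ge0$. Put $\eta=(1-\rho^2)^{1/2}$. For $s\ge2$, $\eta^2$ has the Beta$\{(s-1)/2,1/2\}$ distribution under $\mu\times\mu$.

*Part (a).* For $s=1$, all but $2(p-1)$ rows of $A$ have sum of squares $2\sum_{k<p}k^2/\{p(p-1)\}^2$, which gives the formula. Also $\Lambda=\infty$ by definition.

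For $s\ge2$ and $\eta>0$, the copula has a density $\gamma$, and $H_n/n=\int\gamma\,\gamma_n/n$. The functions $\gamma_n/n$ are at most one and have integral $1/n$. Dominated convergence gives $H_n/n\to0$, and then $v_n/n\to0$.

For $s=2$, let $f$ and $f_c$ be the densities of $Z$ and $c^TZ$. A change of variables gives

$$\Lambda=\int f^2(z)\iint\frac{d\mu(c)\,d\mu(c')}{\eta\,f_c(c^Tz)f_{c'}(c'^Tz)}\,dz.$$

For almost every $z$, the function $c\mapsto f_c(c^Tz)$ is bounded on some set $E$ of positive measure. The intersection of $E$ with a small rotation of itself has measure close to $\mu(E)$. Hence $\int_E\int_E\eta^{-1}d\mu\,d\mu=\infty$, and $\Lambda=\infty$.

*Part (b).* Write $w=(\Phi(x),\Phi(y))$. Then

$$\log\gamma(w)=-\log\eta-\frac{(y-\rho x)^2}{2\eta^2}+\frac{y^2}2. \tag{9}$$

Completing the square shows that $\eta^2\gamma^2(w)\,dw$ is a probability law $Q$, under which

$$x\sim N\Big(0,\frac{1+\rho^2}{\eta^2}\Big),\qquad y\mid x\sim N\Big(\frac{2\rho x}{1+\rho^2},\frac{\eta^2}{1+\rho^2}\Big).$$

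Thus $\|\gamma\|^2=\eta^{-2}$. For $s\ge4$ this gives $\Lambda=(s-2)/(s-3)$, and $v_n\to\Lambda$ by Step 4 above.

For $s=2$ and $3$ we show that, whenever $\eta\to0$ and $n\eta\to\infty$,

$$J_n\sim\eta^{-2}\Big\{2\Phi\big(\eta\sqrt{\log(n\eta)}\big)-1\Big\}. \tag{10}$$

Put $\ell=\{2\log(n\eta)\}^{1/2}$ and $G=\{|x|\le\ell\}$. Then $\|\gamma_G\|^2=\eta^{-2}Q(G)$ is asymptotic to the right side of (10), and has order $\min(\eta^{-2},\ell/\eta)$. The error term in (12) is $O\{1+1/(\eta\ell)\}$, which is of smaller order. It remains to show that $I_n(G)\sim\|\gamma_G\|^2$.

Let $G'=\{|x|\le\ell-2,\ |y-x|\le\min(1,\eta\ell)\}$. Under $Q(\cdot\mid G)$, the event $|x|>\ell-2$ has probability at most $2/\ell$. Also $(y-x)^2$ has mean at most $\eta^2+\eta^8E_Qx^2\le3\eta^2$. Hence $Q(G'\mid G)\to1$.

Fix $t\in\mathbb R^2$ and let $w\in G'$. On $[-\ell+\frac12,\ell-\frac12]$ the standard normal density is at least $e^{\ell/2}/(Cn\eta)$. Moving $w$ by $t/n$ therefore changes $x$ and $y$ by $O(\eta e^{-\ell/2})$, and the new point lies in $G$. Between the two points, the gradient of (9) in $(x,y)$ is $O(\ell/\eta)$. Thus $\gamma_G(w+t/n)/\gamma(w)\to1$ uniformly on $G'$.

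The conditional density of $c'^TZ$ given $c^TZ$ is at most $1/\eta$. So the rectangle with corners $w$ and $w+t/n$ has copula mass $O(e^{-\ell/2}/n)$, and (13) holds uniformly on $G'$. By the Cauchy–Schwarz inequality, $G\setminus G'$ contributes at most $\|\gamma_{G\setminus G'}\|\,\|\gamma_G\|=o(\|\gamma_G\|^2)$ to the integral over $w$. Consequently

$$\|\gamma_G\|^{-2}\int\gamma_G(w)\gamma_G(w+t/n)\psi_n(w,t)\,dw\to\psi(t_1)\psi(t_2).$$

The left side is at most $Ce^{-|t|/C}$. Dominated convergence in $t$ proves (10).

We now integrate over $\eta$. Given $\varepsilon>0$, there is $C_\varepsilon$ such that (10) holds within a factor $1\pm\varepsilon$ for $C_\varepsilon/n\le\eta\le1/C_\varepsilon$. The other values of $\eta$ contribute $O(1)$ to $v_n$, because $J_n\le C\min(n,\eta^{-2})$.

For $s=2$, the density of $\eta$ tends to $2/\pi$ at zero, and $\eta>1/\log n$ contributes $O(\log n)$. On the remaining range we use $2\Phi(u)-1\sim(2/\pi)^{1/2}u$ to get

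$$v_n\sim\Big(\frac2\pi\Big)^{3/2}\int_{1/n}^{1/\log n}\frac{\sqrt{\log(n\eta)}}{\eta}\,d\eta\sim\frac23\Big(\frac{2\log n}\pi\Big)^{3/2}.$$

For $s=3$, the density of $\eta$ is asymptotic to $\eta$ at zero. For fixed $b$, the range $\eta\le b(\log n)^{-1/2}$ contributes $O(1)$. Above this range, the factor in braces in (10) is within $\varepsilon$ of one if $b$ is large. Hence

$$v_n\sim\int_{(\log n)^{-1/2}}^1\frac{d\eta}\eta=\frac12\log\log n.$$

*Part (c).* Write $c'=\rho c+\eta e$, with $e$ a unit vector orthogonal to $c$. Let $b(x)$ be the width in direction $e$ of the section $D\cap\{c^Tz=x\}$. Let $u(x)$ be the distance from $x$ to the nearer end of the range of $c^TZ$.

A $k$-dimensional convex body contains the two cones joining any slice orthogonal to $e$ to its extreme points in the directions $\pm e$. Its volume is therefore at least $1/k$ times its width times the volume of that slice. Applying this to the section shows that the conditional density of $c'^TZ$ given $c^TZ=x$ is at most $C/\{\eta b(x)\}$. With $f_{cc'}$ the joint density of the projections,

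$$\frac{f_{cc'}^2}{f_cf_{c'}}\le\frac12\Big(\frac{f_{cc'}}{f_c}\Big)^2+\frac12\Big(\frac{f_{cc'}}{f_{c'}}\Big)^2,\qquad \int\Big(\frac{f_{cc'}(x,y)}{f_c(x)}\Big)^2dy\le\frac C{\eta\,b(x)}. \tag{11}$$

The corresponding bound holds with $c$ and $c'$ interchanged. Note that $\|\gamma\|^2=\iint f_{cc'}^2/(f_cf_{c'})$, and that $\eta^{-1}$ is integrable for $s\ge3$.

If the boundary is $C^2$, every boundary point lies on a ball of fixed radius inside $D$. Then $b(x)\ge u(x)^{1/2}/C$, so (11) gives $\|\gamma\|^2\le C/\eta$ and $\Lambda<\infty$.

In general, $D$ contains the convex hull of a fixed ball and any boundary point, so $b(x)\ge u(x)/C$. Let $G$ correspond to the event that both projections are at least $1/n$ from the ends of their ranges. Its complement has probability $O(1/n)$, and (11) gives $\|\gamma_G\|^2\le C\eta^{-1}\log n$. Lemma A.3(iii) yields $v_n=O(\log n)$.

Finally, let $D$ be a polytope with a vertex at the origin. There is an open set of directions $c$ for which $|z|/C\le c^Tz\le|z|$ on $D$. For $c$ and $c'$ in this set, both coordinates of the copula variable $W_i$ are within constant factors of $|Z_i|^s$. For $u=2^j/n\le1/2$, the mass $u$ of the strip $\{u<w_1\le2u\}$ is thus carried by at most $C(nu)^2$ grid squares. By the Cauchy–Schwarz inequality, each such strip contributes at least $1/C$ to $H_n$. The strips are disjoint, so $H_n\ge(\log n)/C$, and Lemma A.3(i) completes the proof. ∎

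**Lemma A.1.** *The matrices $A(c)$ and $A$ have row sums at most one and operator norm at most one, and $(n_p/n)^2\le V_n\le n$. Moreover,*

$$\|M-A+n^{-1}\mathbf 1\mathbf 1^T\|_F\le Cn^{-1/2},$$

*and $n^{-1}f^TAf'\to\langle f,\mathcal Kf'\rangle$ in $L^1$ for all square integrable $f$ and $f'$.*

*Proof.* Each observation lies in at most $p$ windows, and all but $2(p-1)$ lie in exactly $p$. So the row sums are at most one, all but $2(p-1)$ equal one, and their total is $n_p$. This gives the first assertions.

If $S_k$ is the sum of the residuals in the $k$th window, expanding the mean squares gives

$$\frac{n_p}p\{MST(c)-MSE(c)\}=\hat\xi^TA(c)\hat\xi+\frac{\sum_kS_k^2-(\sum_kS_k)^2}{p^2(n_p-1)}.$$

The matrix of $\sum S_k^2$ has $O(n)$ nonzero entries, all bounded. The coefficient vector of $\sum S_k$ is within $O(1)$ of $p\mathbf 1$. The bound on $M$ follows.

The proof of the last assertion follows Stone (1977). Since $E|n^{-1}f^TA(c)f'|\le(Ef^2Ef'^2)^{1/2}$, it suffices to treat a fixed $c$ and a dense class of functions. Let $W$ be the probability integral transform of $c^TZ$. Take $f=\varphi(W)+e$ and $f'=\varphi'(W)+e'$, where $\varphi,\varphi'$ are continuous on $[0,1]$ and $e,e'$ are bounded with conditional mean zero given $W$. Given $W_1,\ldots,W_n$, each term of $n^{-1}f^TA(c)f'$ involving $e$ or $e'$ has mean zero and variance $O(1/n)$. The largest spacing of the $W_i$ tends to zero, so the remaining term converges to $\int\varphi\varphi'=\langle f,P_cf'\rangle$. ∎

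**Lemma A.2.** *On an event determined by the $X_i$, with probability tending to one,*

$$|L_{ij}|\le C(nh^r)^{-1}1(|X_i-X_j|\le h),\qquad \max_i|(Rm_1)_i|\le Ch^{q+1},$$

*and the absolute row and column sums of $L$ are at most $C$. For square integrable $f$, $\|L^Tf-\Pi f\|^2=o_p(n)$. If $\Pi f=0$, then also $\|Lf\|^2=o_p(n)$.*

*Proof.* The case $r=0$ is immediate. Otherwise let $\pi(u)$ be the vector of monomials of degree at most $q$, and put $u_{ij}=(X_j-X_i)/h$. Then

$$L_{ij}=\frac{\pi(0)^T\Gamma_i^{-1}\pi(u_{ij})K(u_{ij})}{nh^r},\qquad \Gamma_i=\frac1{nh^r}\sum_j(\pi\pi^TK)(u_{ij}).$$

Apply Bernstein's inequality given $X_i$, and take a union bound over $i$. With probability tending to one, every $X_i$ has at most $Cnh^r$ sample points within distance $h$. Moreover,

$$\max_i\Big\|\Gamma_i-\int(\pi\pi^TK)(u)f_X(X_i+hu)\,du\Big\|\stackrel p\to0 .$$

By convexity of the support, $K(u)f_X(X_i+hu)\ge1/C$ on some ball of fixed radius inside the unit ball. The smallest eigenvalue of the integral is therefore at least $1/C$. This gives the bounds on $L$. The bound on $Rm_1$ follows from Taylor's theorem, since $L$ reproduces polynomials of degree $q$.

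If $\Pi f=0$, the conditional means of $\|Lf\|^2$ and $\|L^Tf\|^2$ given the $X_i$ are at most $C(nh^r)^{-1}\sum_iE(f^2\mid X_i)=o_p(n)$.

It remains to treat $f=f(X)$, which we may take to be continuous because $\|L\|\le C$. Put $\Gamma=\int\pi\pi^TK$. With probability tending to one, $X_1$ is more than $2h$ from the boundary. Then $\Gamma_i=f_X(X_1)\Gamma+o_p(1)$, uniformly over those $i$ with $L_{i1}\ne0$. Hence

$$\sum_iL_{i1}\stackrel p\to\pi(0)^T\Gamma^{-1}\int\pi K=1,$$

and $(L^Tf)_1-f(X_1)\stackrel p\to0$. The coordinates of $L^Tf-f$ are exchangeable and are bounded on the event above, so the claim follows. ∎

For the next lemma fix $c$ and $c'$, write $\gamma=\gamma_{cc'}$, and define

$$J_n=E\sum_{i,j}a_{ij}(c)a_{ij}(c'),\qquad\text{so that}\qquad v_n=\iint J_n\,d\mu\,d\mu.$$

Divide $[0,1]^2$ into $n^2$ equal squares, with copula masses $m_k$, $k\in\{1,\ldots,n\}^2$. Let $\gamma_n$ be the corresponding histogram density, and put $H_n=\|\gamma_n\|^2=n^2\sum m_k^2$. Let $b_{ij}(c)$ indicate that $i\ne j$ and that their ranks in direction $c$ differ by at most $p$.

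**Lemma A.3.**

*(i) We have $H_n/C\le J_n\le E\sum b_{ij}(c)b_{ij}(c')\le CH_n$. Also $H_n\le\min(n,\|\gamma\|^2)$ and $H_n\to\|\gamma\|^2$.*

*(ii) We have $\limsup J_n\le\|\gamma\|^2$.*

*(iii) If the density $\gamma$ exists, $G\subset[0,1]^2$ and $\gamma_G=\gamma1_G$, then $J_n\le C(1+\|\gamma_G\|^2+n\int_{G^c}\gamma)$.*

*Proof.* Let $W_i\in[0,1]^2$ consist of the probability integral transforms of $c^TZ_i$ and $c'^TZ_i$. Let $N_1$ and $N_2$ count the observations ranked strictly between observations 1 and 2 in the two orderings. Given $W_1=w$ and $W_2=w+t/n$, the variable $N_j$ is binomial with parameters $n-2$ and $|t_j|/n$. Since $P(N_j<p)\le2^pE2^{-N_j}$, the conditional probability that both counts are below $p$ is at most $Ce^{-|t|/C}$. Thus

$$E\sum b_{ij}(c)b_{ij}(c')\le Cn^2\sum_{k,l}m_km_le^{-|k-l|/C}\le CH_n.$$

If $W_1$ and $W_2$ lie in the same square, then $N_1=N_2=0$ with probability at least $(1-2/n)^{n-2}\ge e^{-2}$. Adjacent observations share a window, so $J_n\ge H_n/C$.

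The upper bounds on $H_n$ follow from $m_k\le1/n$ and Jensen's inequality. The measures $\gamma_n(w)\,dw$ converge weakly to the copula. Weak compactness and lower semicontinuity of the norm in $L^2$ then give $\liminf H_n\ge\|\gamma\|^2$. This proves (i).

Now assume that $\gamma$ exists, and put $a(k)=(p-1-k)_+/\{p(p-1)\}$. Replace $a_{ij}(c)$ by $a(k)$, where $k$ is the number of observations ranked between $i$ and $j$. This can only increase the entries, and the row sums remain at most one. The total increase is at most $n-n_p$, so making the replacement in both directions changes $J_n$ by $O(1)$. Pairs with $W_i$ or $W_j$ outside $G$ contribute at most $2n\int_{G^c}\gamma$. Therefore

$$J_n=I_n(G)+O\Big(1+n\int_{G^c}\gamma\Big),\qquad J_n\le I_n([0,1]^2), \tag{12}$$

where

$$I_n(G)=\frac{n-1}n\iint\gamma_G(w)\gamma_G(w+t/n)\psi_n(w,t)\,dw\,dt,$$

$$\psi_n(w,t)=E\{a(N_1)a(N_2)\mid W_1=w,\ W_2=w+t/n\}\le Ce^{-|t|/C}.$$

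The Cauchy–Schwarz inequality now gives (iii).

An observation is counted by both $N_1$ and $N_2$ only if it lies in the rectangle with opposite corners $w$ and $w+t/n$. Fix $t$. By the Poisson limit of the multinomial distribution,

$$\psi_n(w,t)\to\psi(t_1)\psi(t_2),\qquad \psi(x)=\sum_{k\ge0}a(k)e^{-|x|}\frac{|x|^k}{k!}, \tag{13}$$

uniformly over any sets of $w$ on which that rectangle has mass $o(1/n)$. Note that $\int\psi=2\sum a(k)=1$. If $\|\gamma\|<\infty$, the mass is at most $|t|/n$ times the $L^2$ norm of $\gamma$ on the rectangle, which is $o(1/n)$ uniformly in $w$. Part (ii) follows from (12), (13), the Cauchy–Schwarz inequality and dominated convergence. ∎

**Lemma A.4.** $\operatorname{Var}V_n\le Cv_n$.

*Proof.* Let $A^{(i)}$ be computed without observation $i$ and padded with zeros. In direction $c$, a window that belongs to only one of the full and reduced samples consists of observations within $p$ ranks of $i$. Put $b_{jk}=\int b_{jk}(c)\,d\mu(c)$. Let $b^{(i)}_{jk}$ be the same integral, restricted to directions in which $j$ is within $p$ ranks of $i$. Then

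$$|a_{jk}-a^{(i)}_{jk}|\le Cb^{(i)}_{jk},\qquad a_{jk}+a^{(i)}_{jk}\le Cb_{jk},\qquad \sum_{j,k}b^{(i)}_{jk}\le C,\qquad \sum_ib^{(i)}_{jk}\le C.$$

By the Cauchy–Schwarz inequality,

$$\sum_i\big(V_n-\|A^{(i)}\|_F^2\big)^2\le C\sum_i\Big(\sum_{j,k}b_{jk}b^{(i)}_{jk}\Big)^2\le C\sum_i\sum_{j,k}b_{jk}^2b^{(i)}_{jk}\le C\sum_{j,k}b_{jk}^2.$$

The mean of the left side is at least $\operatorname{Var}V_n$, by the Efron–Stein inequality. The mean of the right side is at most $Cv_n$, by Lemma A.3(i). ∎
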